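# On the simultaneous calibration of survival models with competing risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survival models are checked with two notions of calibration. D-calibration asks that the predicted probabilities at the event times be uniform. Marginal calibration asks that the average predicted curve be the population curve. The two have been claimed to be equivalent, yet enforcing one can destroy the other. We determine exactly when a risk score can be made to satisfy both through monotone changes of the time and probability scales, without assuming that any model is correct. For a single event, this is possible if and only if the score beats chance at every horizon. Competing risks add two moment conditions per cause, which a logistic correction always enforces. The solution is unique, and alternating the two classical recalibrations converges to it from any starting point. From $n$ censored observations, we obtain both calibrations, and the curves themselves, at the parametric rate up to logarithms.

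## 1 INTRODUCTION: ONE CALIBRATION IS NOT THE OTHER

*Can the same model give my patient an honest prediction interval and tell my hospital how many deaths to expect?* The first request is D-calibration (Haider et al., 2020). The second is marginal calibration, usually checked against the Aalen and Johansen (1978) estimator. Alberge et al. (2026) extend both notions to competing risks, and seek a recalibration that meets them while preserving discrimination.

One would hope that a single correction suffices. Qi et al. (2024, Lemma 3.3) and Alberge et al. (2026) state that the two notions are equivalent, at least asymptotically. This holds for predictions that ignore the covariates, but it fails for individualized ones. The conflict is visible in the experiments of Alberge et al. On SEER with 10k training samples, SurvivalBoost passes the D-calibration test for every seed and the marginal test for none. After marginal recalibration, the two pass rates are exchanged.

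The real question is therefore whether the two calibrations can be reconciled. A model that gives everyone the population curve satisfies both, but it ties all patients. We ask for a model that keeps a prescribed risk score as its index, as Cox and accelerated failure time models do. This gives two unknown monotone functions and two coupled nonlinear equations for each cause. We solve this system.

**Contributions.**

- We give a necessary and sufficient condition for both calibrations to be attainable, and we prove that the solution is unique (Theorem 1). A model that ranks patients backwards can pass either check alone. In our class, passing both forces the score to beat chance at every horizon.
- We prove that alternating the two recalibrations converges to this solution (Theorem 2). We also identify one number per cause, linking event type and event time, that makes the two steps undo each other forever unless it vanishes. A logistic correction sets it to zero.
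- We give a procedure for censored data that returns valid cumulative incidence functions, has finite-sample guarantees for both calibrations (Theorem 3), and recovers the solution at rate $n^{-1/2}\log^2 n$ (Theorem 4). It needs no bandwidth, no smoothness of densities and no correct model for the events.

## 2 BACKGROUND

### 2.1 Problem formulation: two calibrations, one score per cause

Let $X$ be the covariates, $T^*$ the time of the first event and $\Delta^*\in\{1,\dots,K\}$ its cause. The true cumulative incidence functions (CIFs) are $F_k^*(t|x)=\mathbb P(T^*\le t,\Delta^*=k\mid X=x)$. Fix a horizon $\tau\in(0,\infty]$. Set $J=\Delta^*$ if $T^*<\tau$ and $J=0$ otherwise. Censoring is introduced in Section 4.3.

**Definition 2.1** (*Double calibration*). A model $(F_k)_k$ is *doubly calibrated* if, for all $k$, $\rho\in[0,1]$ and $t<\tau$,

$$\mathbb P\Big(J=k,\ \frac{F_k(T^*|X)}{F_k(\tau|X)}\le\rho\Big)=\rho\,\mathbb E F_k(\tau|X),\tag{D}$$

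$$\mathbb E F_k(t|X)=\mathbb P(T^*\le t,\ J=k).\tag{M}$$

For $\tau=\infty$, these are the CR D-calibration under the uncensored law and the $\mathrm{cal}_K^\alpha$-calibration of Alberge et al. (2026). A finite $\tau$ avoids extrapolating beyond follow-up.

A trained model supplies two ingredients. The first is a vector of *cause probabilities* $\pi_k(x)>0$ with $\sum_{k=1}^K\pi_k\le1$. The second is a *risk score* $r_k(x)$ for each cause, such as a linear predictor, a network output, or minus the predicted mean log-time given the cause.

**Definition 2.2** (*Transformation model*). A transformation model on $(\pi,r)$ is

$$F_k(t|x)=\pi_k(x)\,G_k\big(h_k(t)+r_k(x)\big),\qquad F_k(\tau|x)=\pi_k(x),$$

where $h_k:(0,\tau)\to\mathbb R$ and $G_k:\mathbb R\to(0,1)$ are increasing homeomorphisms.

These are valid CIFs, in the mixture form of Larson and Dinse (1985). The *single-event case* is $K=1$, $\tau=\infty$, $\pi\equiv1$. It contains the Cox, proportional odds and accelerated failure time models, and their neural versions.

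**Assumption 2.3** (*Every event is possible at all times*). For almost every $x$, each $F_k^*(\cdot|x)$ vanishes at $0$ and is continuous and strictly increasing on $[0,\tau)$. Almost surely, $\mathbb P(J=0|X)$ is positive if $\tau<\infty$ and zero if $\tau=\infty$.

**Assumption 2.4** (*Continuous scores*). Each $r_k(X)$ has finite variance and no atom, and its support is an interval $I_k$.

Both assumptions are in force throughout. The truth need not be a transformation model.

### 2.2 Related work

**Two modes of calibration.** For one uncensored outcome, (D) and (M) are the probabilistic and marginal calibration of Gneiting et al. (2007). Their logical independence is known in forecasting; see also Resin et al. (2026). Our subject is their compatibility for a prescribed score.

**Post-hoc recalibration.** Kuleshov et al. (2018) and Qi et al. (2024) target (D), while the methods of Alberge et al. (2026) target (M). Wessel and Allen (2026) calibrate within outcome regions and match the probabilities of the regions. They note that overall probabilistic calibration is then not guaranteed, and that restoring it may undo their first step.

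**Isotonic methods.** For a single outcome, isotonic conditional laws satisfy conditional versions of both notions (Arnold and Ziegel, 2025). Jain et al. (2026) and Bladt et al. (2026) develop isotonic methods for censored data. These methods fit a function of two variables and may tie patients with different scores. Their usual rate for Lipschitz curves is $n^{-1/3}$ up to logarithms (Mösching and Dümbgen, 2020).

**Transformation models.** Horowitz (1996) and Ye and Duan (1997) estimate an unknown $h$ and $G$ at rate $n^{-1/2}$. Zhou et al. (2008) use estimating equations close to the two steps of our Section 4.2. These works assume that the model is true, so that a population solution exists by hypothesis. Here its existence is the question.

**Rank-based dynamics.** Our fixed-point equation is a nonlocal analogue of the equation for a stationary shock profile, and our criterion plays the role of the Rankine–Hugoniot and Oleinik conditions. The closest result is the diffusive one of Jourdain and Reygner (2013, Section 3), who have an explicit profile and use Wasserstein contraction. Jennings (1974) treats monotone lattice schemes, and Stolyar (2020) treats rank-dependent jump rates. In our problem the whole jump law depends arbitrarily on the rank, and the profile need not have a first moment.

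## 3 RECONCILING THE TWO CALIBRATIONS

### 3.1 The two notions are not equivalent

**Proposition 3.1.** *For every $K$, neither (D) nor (M) implies the other, even for smooth, strictly increasing CIFs.*

*Proof.* Let $\tau=\infty$. Take $X$ and $Z$ standard normal and $\Delta^*$ uniform, all independent, and let $\log T^*=Z-X$. With $\Phi$ the normal distribution function, the oracle is $\Phi(\log t+x)/K$ and the population curve is $\Phi(\log t/\sqrt2)/K$.

The model $\Phi(\log t-x)/K$ satisfies (M). Its ratio in (D) is $\Phi(Z-2X)$, which is not uniform. The model $\Phi((\log t-x)/\sqrt5)/K$ satisfies (D), but its average is $\Phi(\log t/\sqrt6)/K$. ∎

Both models reverse the true ranking of the patients.

### 3.2 An exact criterion

**Theorem 1** (*Existence and uniqueness*). *A doubly calibrated transformation model on $(\pi,r)$ exists if and only if, for every cause $k$,*

$$\mathbb E\,\pi_k(X)=\mathbb P(J=k),\tag{C1}$$

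$$\mathbb E[\pi_k(X)\,r_k(X)]=\mathbb E[\mathbb 1_{J=k}\,r_k(X)],\tag{C2}$$

$$\mathbb E[r_k(X)\mid J=k,\,T^*\le t]>\mathbb E[r_k(X)\mid J=k,\,T^*>t]\quad\text{for all }t\in(0,\tau).\tag{C3}$$

*This model, denoted $\bar F$, is then unique.*

Condition (C3) is what we mean by *beating chance at every horizon*: among patients who experience cause $k$, those who do so earlier have a higher mean score. In the single-event case, (C1) and (C2) are automatic, and (C3) is the whole criterion.

*Proof sketch.* Let $(T,R)$ have the law of $(T^*,r_k(X))$ given $J=k$. Let $R'$ be an independent score, drawn from the population weighted by $\pi_k$. Condition (D) forces (C1) and determines $G_k$ from $h_k$. Condition (M) then becomes

$$h_k(T)+R-R'\ \overset{d}{=}\ h_k(T).\tag{1}$$

The increment $R-R'$ must have mean zero, which is (C2). It must also pull inward at every level, to offset the spreading that it causes, which is (C3). Conversely, we solve a contracted version of (1) and show that (C3) bounds the increments of its solution uniformly. For uniqueness, we show that the maximum of two solutions is a solution. See Appendices A and B.

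### 3.3 What double calibration guarantees

**Corollary 3.2.** *Suppose that (C1)–(C3) hold.*

1. *(Discrimination.) The timing curve $\bar F_k(t|x)/\pi_k(x)$ is strictly increasing in $r_k(x)$ for every $t\in(0,\tau)$. If $\pi_k$ is a nondecreasing function of $r_k$, as in the single-event case, the C-index of $\bar F_k$ at each such horizon equals that of the score.*
2. *(Oracle recovery.) If $F_k^*(t|x)=\pi_k(x)G_k^\circ(h_k^\circ(t)+\beta_kr_k(x))$ for all $k$, with unknown increasing homeomorphisms and unknown $\beta_k>0$, then $\bar F=F^*$.*
3. *(Honest information gain.) Suppose that $\bar h_k$ and $\bar G_k$ are $C^1$ with positive derivatives, and that $Y=\bar h_k(T)$ and $V=Y+R$ have finite differential entropies. Given $J=k$, the expected log-likelihood of the timing curve exceeds that of the population timing curve by the mutual information $\mathrm I(V-R';R')>0$.*

The quantity in item 3 is the information between score and event time that the model itself predicts. The model thus delivers exactly the gain that it claims, even when it is misspecified.

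*Proof.* Item 1 holds because $\bar G_k$ is strictly increasing. In item 2, the oracle is doubly calibrated, and it fits Definition 2.2 with $h_k=h_k^\circ/\beta_k$ and $G_k=G_k^\circ(\beta_k\,\cdot)$. Uniqueness concludes. In item 3, the likelihood ratio at $(T,R)$ is $f_V(V)/f_Y(Y)$, where $f_V$ and $f_Y$ are the densities of $V$ and $Y$. Its expected logarithm is the entropy difference $\mathrm H(Y)-\mathrm H(V)$. By (1), this is $\mathrm H(V-R')-\mathrm H(V)=\mathrm I(V-R';R')$, which is positive because $R'$ is not constant. ∎

## 4 HOW TO REACH BOTH CALIBRATIONS?

### 4.1 Correcting the cause probabilities

Let $\mathcal J$ be the set of possible values of $J$, and let $\pi^0(x)$ be any positive probability vector on $\mathcal J$.

**Proposition 4.1** (*Logistic correction*). *Put $z_0=0$ and $z_k=\alpha_k+\beta_kr_k(x)$. For some $(\alpha,\beta)$, the probabilities $\pi_j\propto\pi_j^0e^{z_j}$ satisfy (C1) and (C2), and their cross-entropy for $J$ is at most that of $\pi^0$. Hence the scores admit a doubly calibrated transformation model if and only if (C3) holds.*

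*Proof.* The change in cross-entropy is $L(\alpha,\beta)=\mathbb E[\log\sum_{j\in\mathcal J}\pi_j^0e^{z_j}-z_J]$. It is finite, convex and differentiable, and $L(0)=0$. Its asymptotic slope in the direction $(\alpha,\beta)$ is $\mathbb E[\max_{j\in\mathcal J}z_j-z_J]\ge0$. By Assumption 2.3, this vanishes only if the $z_j$, $j\in\mathcal J$, are almost surely equal. Such directions form a subspace along which $L$ is constant, and $L$ is coercive on the quotient. So $L$ has a minimizer, and its first-order conditions are (C1) and (C2). ∎

The $K$ one-versus-rest logistic regressions of $\mathbb 1_{J=k}$ on $r_k$ also satisfy (C1) and (C2). If their slopes are nonnegative and they sum to at most one, using them preserves every cause-specific C-index.

### 4.2 Alternating the two recalibrations

Fix a cause $k$ and any increasing homeomorphism $h^{(0)}:(0,\tau)\to\mathbb R$. Repeat the following steps.

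- **D-step.** Let $G^{(j)}$ be the distribution function of $h^{(j)}(T)+R$.
- **M-step.** Define $h^{(j+1)}$ by $\mathbb E\,G^{(j)}(h^{(j+1)}(t)+R')=\mathbb P(T\le t)$.

Under (C1), the first step enforces (D) and the second enforces (M). In general, each breaks what the other has achieved. Write $F_k^{(j)}(t|x)=\pi_k(x)G^{(j)}(h^{(j)}(t)+r_k(x))$.

**Theorem 2** (*Convergence and its obstruction*). *Assume (C1) and (C3). For every $x$, the curve $F_k^{(j)}(\cdot|x)$ converges uniformly to a limit that does not depend on $h^{(0)}$. If (C2) holds for cause $k$, the limit satisfies (D) and (M) for that cause. Otherwise, it violates (M) at every $t\in(0,\tau)$.*

*Proof sketch.* One round adds $R-R'$ to $h^{(j)}(T)$ and sorts the result. Sorting dissipates the squared distance between consecutive iterates. Using expected maxima of independent copies, we deduce that the increments converge weakly to the constant $\mathbb ER-\mathbb ER'$. The shape of $h^{(j)}$ then converges, while its position drifts at that speed. See Appendix C.

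**A worked example.** Take the single-event case with $\log T^*=Z-\beta X$, for independent standard normal $Z$ and $X$. Let $r(x)=x$ and $h^{(0)}=\lambda_0\log t$. Then $h^{(j)}=\lambda_j\log t$, with

$$\lambda_{j+1}^2=\lambda_j^2+\frac{2(1-\beta\lambda_j)}{1+\beta^2}.$$

If $\beta>0$, then $\lambda_j\to1/\beta$, which gives the oracle. If $\beta\le0$, then $\lambda_j\to\infty$, and all predictions collapse to the population curve.

### 4.3 Incorporating censoring

We now observe $n$ independent copies $(X_i,T_i,\Delta_i)$ of $(X,\ T^*\wedge C,\ \Delta^*\mathbb 1_{T^*\le C})$. The scores are fixed, for instance by a separate training set.

**Assumption 4.2** (*Censoring and boundedness*). The horizon $\tau$ is finite, and $C$ is independent of $(T^*,\Delta^*)$ given $X$. For $t<\tau$, we have $\Gamma(t|x):=\mathbb P(C\ge t|X=x)\ge\gamma>0$. Each $F_k^*(\cdot|x)$ has a density at most $B/\tau$ on $(0,\tau)$, with $B\ge1$. Finally, $|r_k|\le w$ for a known $w$.

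Fix $k$. Let $W_i=\mathbb 1_{\Delta_i=k,\,T_i<\tau}/\Gamma(T_i|X_i)$, and define $\hat W_i$ likewise from a positive estimate of $\Gamma$. Let $\hat\pi$ be a vector of cause probabilities that estimates some $\pi$ satisfying (C1). Both estimates may use the same sample. Put

$$\eta=\sup_x|\hat\pi_k(x)-\pi_k(x)|+\frac1n\sum_i|\hat W_i-W_i|,\qquad \varepsilon=\eta+\frac{B}{\gamma}\,\frac{\log(2n/\delta)}{\sqrt n}.$$

Typically $\eta=O_{\mathbb P}(n^{-1/2})$, as with a regular parametric $\hat\pi$ and Kaplan–Meier weights under covariate-independent censoring.

A sample may violate (C2) or (C3). The procedure therefore finds time windows on which both hold, and uses the population timing curve elsewhere.

**Algorithm 1** (*Double recalibration of cause $k$*).

1. Let $\hat P$ be the empirical law of $(T_i,r_k(X_i))$ with weights proportional to $\hat W_i$. Let $\hat\nu$ be that of $r_k(X_i)$ with weights proportional to $\hat\pi_k(X_i)$.
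2. Spread each atom of $\hat P$ uniformly over a box around it in $(0,\tau)\times[-w,w]$. Any boxes with disjoint projections on both axes will do. Mix with the uniform law on this rectangle, giving it weight $1/n$. Treat $\hat\nu$ likewise on $[-w,w]$. If all $\hat W_i$ vanish, take $\hat P$ uniform.
3. Let $(\hat T,\hat R,\hat R')\sim\hat P\otimes\hat\nu$, and let $\hat M$ be the distribution function of $\hat T$. Compute $\hat A(s)=\mathbb E[(\hat R-\hat R')\mathbb 1_{\hat M(\hat T)\le s}]$ and $\ell=\max(0,\hat A(1))$.
4. For each connected component $(a,b)$ of $\{\hat A>\ell\}$, called a *window*, condition on $\hat M(\hat T)\in(a,b)$. Let $(\hat h,\hat G)$ be the limit of the alternation for this conditional law, up to a common shift. Set $\hat Q(t|r)=a+(b-a)\hat G(\hat h(t)+r)$ when $\hat M(t)\in(a,b)$.
5. Set $\hat Q(t|r)=\hat M(t)$ outside the windows. Return $\hat F_k(t|x)=\hat\pi_k(x)\hat Q(t|r_k(x))$.

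**Theorem 3** (*Finite-sample double calibration*). *Under Assumption 4.2, Algorithm 1 returns continuous, increasing CIFs whose sum is at most one. For each $k$, with probability at least $1-\delta$, the two sides of (D) and the two sides of (M), evaluated for $\hat F_k$ on a new patient, differ by at most $c\,\varepsilon$ for all $\rho$ and $t$. The constant $c$ is universal.*

Theorem 3 requires neither (C2) nor (C3). On its own, it does not exclude a collapse to the population curve. The next result does.

**Theorem 4** (*Recovery of the curves*). *Assume in addition (C2), and that the two sides of (C3) differ by at least some $c_0>0$ for all $t$. Assume that $(T,R)$ has a density bounded above and below by positive constants on $(0,\tau)\times I_k$. For $0<t_1<t_2<\tau$, there is a constant $c'$, independent of $n$ and $\delta$, such that with probability at least $1-\delta$,*

$$\int_{t_1}^{t_2}\sup_x\big|\hat F_k(t|x)-\bar F_k(t|x)\big|\,dt\le c'\varepsilon\log(2n).$$

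*On the same event, $\hat Q(t|\cdot)$ is strictly increasing whenever $c'\varepsilon\le\mathbb P(T\le t)\le1-c'\varepsilon$.*

*Proof sketch.* The output is exactly calibrated for $(\hat P,\hat\nu)$. The events involved are lower sets of the time–score plane, on which $\hat P$ is uniformly accurate. This gives Theorem 3, and shows that $\hat h$ almost solves (1). A quantitative form of the uniqueness argument turns the residual into an error of the same order. See Appendix D.

## 5 DISCUSSION AND CONCLUSION

**Limitations.** The cause probabilities may come from any model, but the timing of each cause depends on one score. Crossing timing curves are therefore not retained, and we do not guarantee a lower Brier score than the original model. With several causes, correcting $\pi$ can reorder the CIFs, although it does not reorder the timing curves. Our target is calibration under the uncensored law, which requires an estimate of the censoring distribution. Theorem 2 gives no iteration count, and we report no experiments.

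**Conclusion.** D-calibration and marginal calibration are complementary constraints. Together, they single out one transformation model for a given score and given cause probabilities. That model exists precisely when the score beats chance at every horizon and the cause probabilities match two moments. It is reached by repeating the two standard corrections, and it can be learned from censored data at nearly the parametric rate.

# SUPPLEMENTARY MATERIALS

## A A FIXED-POINT EQUATION FOR QUANTILE FUNCTIONS

Call $(S,R,R')$ *admissible* if:

- $S$ is uniform on $(0,1)$, and $R$ and $R'$ are square integrable;
- $R'$ is independent of $(S,R)$, has no atom, and its support is an interval $I$;
- $(S,R)$ has support $[0,1]\times I$.

Let $\xi=R-R'-\kappa$, where $\kappa$ is either $0$ or $\mathbb ER-\mathbb ER'$. Both means are interior to $I$. In both cases, $(S,\xi)$ therefore has support $[0,1]\times\Xi$, where $\Xi$ contains a neighborhood of $0$. Define the continuous function

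$$A(s)=\mathbb E[\xi\,\mathbb 1_{S\le s}].$$

Let $\mathcal H$ be the set of nondecreasing real functions on $(0,1)$. We identify functions that agree almost everywhere, and use left-continuous versions. No integrability is required. Define

$$\Psi h=\text{the quantile function of }h(S)+\xi .$$

The law of $h(S)+\xi$ has no atom, because $R'$ has none.

We use the optimality of the monotone coupling (Santambrogio, 2015, Theorem 2.9). If real variables $Y_1,Y_2$ have quantile functions $q_1,q_2$, then

$$\|q_1-q_2\|_p^p\le\mathbb E|Y_1-Y_2|^p,\qquad p\in\{1,2\},\tag{2}$$

where the norms are those of $L^p(0,1)$.

**Lemma A.1.** *Let $h,g\in\mathcal H$.*

*(a) $\Psi$ preserves order and commutes with adding constants. Moreover, $\|\Psi h-\Psi g\|_p\le\|h-g\|_p$ for $p\in\{1,2\}$, and $\|\Psi h-h\|_2^2\le\mathbb E\xi^2$.*

*(b) If $h_j\in\mathcal H$ and $h_j\to h$ almost everywhere, then $\Psi h_j-h_j\to\Psi h-h$ in $L^1$.*

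*(c) For independent copies $(S_i,\xi_i)$ and every $m\ge1$,*

$$m\int_0^1s^{m-1}(\Psi h-h)\,ds=\mathbb E\Big[\max_{i\le m}(h(S_i)+\xi_i)-\max_{i\le m}h(S_i)\Big].$$

*In particular, $\int_0^1(\Psi h-h)=\mathbb E\xi$.*

*(d) For $s\in(0,1)$ and $y\in[h(s),h(s+)]$,*

$$A(s)-\int_0^s(\Psi h-h)\le\mathbb E\big(|\xi|-|h(S)-y|\big)_+ .$$

*(e) If the left side of (d) is at least $\alpha>0$ on $[a,b]\subset(0,1)$, then $h(b)-h(a)\le\mathbb E\xi^2/\alpha$.*

*Proof.* Part (a) follows from the definition and (2).

In (b), $h_j(S)+\xi$ converges in law to $h(S)+\xi$, so $\Psi h_j\to\Psi h$ almost everywhere. The $L^2$ bound in (a) gives uniform integrability of the differences.

For (c) and (d), it suffices to treat bounded $h$. Indeed, clip $h$ to $[-N,N]$ and let $N\to\infty$. The left sides converge by (b). The integrands on the right are dominated by $\max_i|\xi_i|$ and $|\xi|$.

For bounded $h$, part (c) is the usual formula for the mean of a maximum. For (d), the event $D=\{h(S)+\xi\le\Psi h(s)\}$ has probability $s$. So the left side equals

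$$\mathbb E\big[(h(S)+\xi-y)(\mathbb 1_{S\le s}-\mathbb 1_D)\big].$$

The integrand is $\xi-|h(S)-y|$ on $\{S\le s\}\setminus D$. It is $-\xi-|h(S)-y|$ on $D\setminus\{S\le s\}$, and zero elsewhere. This proves (d).

For (e), every $y\in[h(a),h(b)]$ lies in $[h(s),h(s+)]$ for some $s\in[a,b]$. Integrate (d) over these $y$, and use $\int_{\mathbb R}(|\xi|-|v|)_+dv=\xi^2$. ∎

**Proposition A.2.** *An increasing homeomorphism $h:(0,1)\to\mathbb R$ with $\Psi h=h$ exists if and only if*

$$A(1)=0\quad\text{and}\quad A>0\text{ on }(0,1).\tag{3}$$

*In that case, the fixed points of $\Psi$ in $\mathcal H$ are exactly the functions $h+c$, $c\in\mathbb R$.*

*Proof.* **Necessity.** Lemma A.1(c) gives $A(1)=\mathbb E\xi=0$. Fix $s$, and put $Y=h(S)$ and $y=h(s)$. The variables $Y+\xi$ and $Y$ have the same mean after clipping to $[y-N,y]$. The clipped difference is dominated by $|\xi|$, so letting $N\to\infty$ gives

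$$\mathbb E[(Y+\xi)\wedge y-Y\wedge y]=0.$$

By concavity, the integrand is at most $\xi\mathbb 1_{Y\le y}$. The inequality is strict on $\{Y<y<Y+\xi\}$. This event has positive probability, since $(Y,\xi)$ has support $\mathbb R\times\Xi$. Hence $A(s)>0$.

**Existence.** Assume (3). For $\lambda\in(0,1)$, the map $\lambda\Psi$ is a strict contraction of the complete space $\mathcal H\cap L^2$. Its fixed point $h_\lambda$ satisfies

$$\Psi h_\lambda-h_\lambda=(\lambda^{-1}-1)h_\lambda .$$

The right side is nondecreasing, and its integral is zero by Lemma A.1(c). Its integral over $(0,s)$ is therefore nonpositive for every $s$. Lemma A.1(e) gives

$$h_\lambda(b)-h_\lambda(a)\le\frac{\mathbb E\xi^2}{\min_{[a,b]}A}\qquad(0<a<b<1),$$

uniformly in $\lambda$. By Helly's selection theorem, $h_\lambda-h_\lambda(1/2)$ converges almost everywhere to some $h\in\mathcal H$ along a sequence $\lambda\uparrow1$. By Lemma A.1(b), $\Psi h-h$ is the $L^1$ limit of $(\lambda^{-1}-1)h_\lambda$. The oscillation of this function on each $[a,b]$ tends to zero, so $\Psi h-h$ is constant. By Lemma A.1(c), it is zero.

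**Regularity.** Let $h\in\mathcal H$ be any fixed point. Then $h(S)$ has no atom, so $h$ is strictly increasing. Let $\Sigma$ be the support of $h(S)$. The preimage under $h$ of an open interval that meets $\Sigma$ is an interval of positive length. Since $(S,\xi)$ has support $[0,1]\times\Xi$, it follows that $\Sigma+\Xi\subset\Sigma$. As $\Xi$ contains a neighborhood of zero, $\Sigma=\mathbb R$. Thus $h$ has no jump and is onto $\mathbb R$.

**Uniqueness.** We combine order preservation with conservation of the integral, in the manner of Crandall and Tartar (1980). Let $h$ and $g$ be fixed points, let $c\in\mathbb R$, and put $f=h\vee(g+c)$. Order preservation gives $\Psi f\ge f$. Since $\int(\Psi f-f)=0$, we have $\Psi f=f$. This says that, for all $y$ and $c$,

$$\mathbb P\big(h(S)+\xi\le y,\ g(S)+\xi\le y-c\big)=\mathbb P\big(h(S)\le y,\ g(S)\le y-c\big).$$

So adding $(\xi,\xi)$ preserves the joint law of $(h(S),g(S))$. The support of this law is the graph of $g\circ h^{-1}$. This graph is mapped into itself by the translations $(z,z)$ with $z\in\Xi$, hence by all diagonal translations. Therefore $g-h$ is constant. ∎

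## B PROOF OF THEOREM 1

The conditions separate over causes, so fix $k$ and drop it from the notation. Let $P$ be the law of $(T,R)$, and let $M$ be the distribution function of $T$. The law of $R'$ is

$$\nu(\cdot)=\mathbb E[\pi(X)\mathbb 1_{r(X)\in\,\cdot}]\,/\,\mathbb E\pi(X).$$

By Assumptions 2.3 and 2.4, $M:(0,\tau)\to(0,1)$ is a homeomorphism, and $(S,R,R')$ is admissible with $S=M(T)$. Take $\kappa=0$.

Consider a transformation model with functions $(h,G)$. Condition (D) at $\rho=1$ is (C1). Given (C1), condition (D) says that $G(h(T)+R)$ is uniform. Equivalently, $G$ is the distribution function of $h(T)+R$.

For every increasing homeomorphism $h$, this distribution function is a permitted choice of $G$. It is continuous because $T^*$ has no atom given $X$ and $J=k$. It is strictly increasing because $(h(T),R)$ has support $\mathbb R\times I$.

Given (C1) and this choice of $G$, condition (M) reads

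$$M(t)=\mathbb E\,G(h(t)+R')=\mathbb P\big(h(T)+\xi\le h(t)\big)\quad\text{for all }t.$$

This is equation (1), and it says that $h\circ M^{-1}$ is a fixed point of $\Psi$.

Under (C1), the equality $A(1)=\mathbb ER-\mathbb ER'=0$ is (C2). When it holds,

$$A(s)=s(1-s)\big(\mathbb E[R\mid S\le s]-\mathbb E[R\mid S>s]\big),\tag{4}$$

so positivity of $A$ is (C3). Proposition A.2 gives the criterion and determines $h$ up to a constant. That constant cancels in $G(h(t)+r)$. ∎

## C PROOF OF THEOREM 2

**Proposition C.1.** *Assume (3), and let $\bar h$ be the fixed point with $\bar h(1/2)=0$. For every $h_0\in\mathcal H$, the iterates $h_j=\Psi^jh_0$ satisfy $h_j-h_j(1/2)\to\bar h$ pointwise.*

*Proof.* Put $d_j=h_{j+1}-h_j$. By Lemma A.1(a), this sequence is bounded in $L^2$.

**Step 1: the average displacement vanishes.** This is a minimal-displacement argument, as in Pazy (1971). Let $s^\theta$ be $s$ clipped to $[\theta,1-\theta]$, and set

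$$g_\theta(s)=\bar h(s^\theta)+h_0(s)-h_0(s^\theta).$$

Then $g_\theta\in\mathcal H$, the difference $g_\theta-h_0$ is bounded, and $g_\theta\to\bar h$ as $\theta\to0$. By Lemma A.1(b), $\|\Psi g_\theta-g_\theta\|_1\to0$. Nonexpansiveness gives

$$\|h_{j+N}-h_j\|_1\le\|h_N-h_0\|_1\le2\|h_0-g_\theta\|_1+N\|\Psi g_\theta-g_\theta\|_1 .$$

Consequently,

$$\sup_j\ N^{-1}\|h_{j+N}-h_j\|_1\longrightarrow0\quad\text{as }N\to\infty.\tag{5}$$

**Step 2: sorting dissipates distance.** Take two independent copies of $(S,R,R')$. Put $a_i=h_j(S_i)+\xi_i$ and $b_i=h_{j+1}(S_i)+\xi_i$. Match the smaller $a_i$ with the smaller $b_i$ and the larger with the larger, then choose one pair with a fair coin. This is a coupling of the laws of $a_1$ and $b_1$. By (2),

$$\|d_{j+1}\|_2^2\le\|d_j\|_2^2-\mathbb E\big((a_1-a_2)(b_1-b_2)\big)_- .$$

Write $x_j=h_j(S_1)-h_j(S_2)$ and $z=\xi_2-\xi_1$. Summing over $j$ shows that, almost surely,

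$$\big((x_j-z)(x_{j+1}-z)\big)_-\longrightarrow0.\tag{6}$$

Condition on $(S_1,R_1,S_2,R_2)$, which fixes the sequence $(x_j)$. The conditional support of $z$ is the closure $\Lambda$ of $R_2-R_1+I-I$. This is an interval containing $0$. By Fubini's theorem, almost surely (6) holds for a dense set of values $z\in\Lambda$.

It follows that, for every compact interval $\Lambda_0\subset\Lambda$, the part of $\Lambda_0$ between $x_j$ and $x_{j+1}$ has length tending to zero. Otherwise, along a subsequence, these parts would contain a common open interval, and (6) would fail at each of its points.

If $S_1>S_2$, then $x_j\ge0$ for all $j$. Taking $\Lambda_0=[0,z_+]$ for the realized value of $z$, we obtain

$$(z-x_{j+1})_+-(z-x_j)_+\longrightarrow0\quad\text{almost surely on }\{S_1>S_2\}.\tag{7}$$

**Step 3: the increments tend weakly to zero.** In Lemma A.1(c), let $i^*$ be the index of the largest $S_i$. For $h=h_j$, the integrand on the right is

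$$\xi_{i^*}+\max_{i\le m}\Big(\xi_i-\xi_{i^*}-\big(h_j(S_{i^*})-h_j(S_i)\big)\Big)_+ .$$

By (7) and dominated convergence, $\int s^{m-1}(d_{j+1}-d_j)\,ds\to0$. Hence, for fixed $N$ and $j\to\infty$,

$$\int_0^1s^{m-1}d_j\,ds=\frac1N\int_0^1s^{m-1}(h_{j+N}-h_j)\,ds+o(1).$$

By (5), every moment of $d_j$ tends to zero. Polynomials are dense in $L^2$, so $d_j\to0$ weakly. The primitives of the $d_j$ are uniformly Hölder continuous, and therefore tend to zero uniformly.

**Step 4: identification of the limit.** On each $[a,b]\subset(0,1)$, Lemma A.1(e) now applies for large $j$ with $\alpha=\frac12\min_{[a,b]}A$. By Helly's theorem, every subsequence of $h_j-h_j(1/2)$ has a further subsequence with a finite pointwise limit $h$. Lemma A.1(b) and Step 3 give $\Psi h=h$. By Proposition A.2, $h=\bar h+c$ almost everywhere, hence everywhere, since $h$ is monotone and $\bar h$ is continuous. Evaluating at $1/2$ gives $c=0$. ∎

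*Proof of Theorem 2.* Use the triple of Appendix B with $\kappa=\mathbb ER-\mathbb ER'$. Then $A(1)=0$ and (4) holds, so (C3) gives (3).

The M-step makes $h^{(j+1)}\circ M^{-1}$ the quantile function of $h^{(j)}(T)+R-R'$. Hence

$$h^{(j)}\circ M^{-1}=\Psi^j(h^{(0)}\circ M^{-1})+j\kappa .$$

Additive constants do not affect $F^{(j)}$. By Proposition C.1, $F^{(j)}(t|x)$ converges to $\pi(x)\bar G(\bar h(M(t))+r(x))$, where $\bar G$ is the continuous distribution function of $\bar h(S)+R$. Pólya's theorem makes the convergence uniform in $t$.

The limit satisfies (D). With $s=M(t)$, its average divided by $\mathbb P(J=k)$ is

$$\mathbb P\big(\bar h(S)+\xi+\kappa\le\bar h(s)\big)=\bar h^{-1}\big(\bar h(s)-\kappa\big).$$

This equals $s$ if $\kappa=0$, and differs from $s$ for every $s$ otherwise. Under (C1), $\kappa=0$ is (C2). ∎

## D FINITE-SAMPLE RESULTS

### D.1 Uniform convergence on lower sets

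A *lower set* is a Borel subset of a rectangle that contains every point coordinatewise below one of its points. The next bound is a classical chaining estimate (compare Dudley, 1982). We prove the weighted form that we need. In Sections D.1 and D.2, $\lesssim$ hides universal constants.

**Lemma D.1.** *Let $(W_i,Z_i)$ be i.i.d., with $0\le W\le1/\gamma$ and $Z\in[0,1]^2$, where $\gamma\le1\le B$. Suppose that $\mathbb E[W\mathbb 1_{Z\in D}]\le B\,\mathrm{area}(D)$ for every Borel set $D$. With probability at least $1-\delta$, every lower set $L$ satisfies*

$$\Big|\frac1n\sum_iW_i\mathbb 1_{Z_i\in L}-\mathbb E[W\mathbb 1_{Z\in L}]\Big|\lesssim\frac B\gamma\,\frac{\log(2n/\delta)}{\sqrt n}.$$

*Proof.* Partition the square into dyadic cells of side $2^{-j}$. Let $L_j$ be the union of the cells contained in $L$, and let $L^j$ be the union of those meeting $L$. Put $L_{-1}=\emptyset$. These sets are staircases, and there are at most $4^{2^j}$ staircases at level $j$.

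Each increasing diagonal of the grid contains at most one cell of $L^j\setminus L_j$, so this set has area at most $2^{1-j}$. Thus each of $L_j\setminus L_{j-1}$ and $L^j\setminus L_j$ ranges over at most $16^{2^j}$ sets of area at most $2^{2-j}$. For such a set $D$, the variance of $W\mathbb 1_{Z\in D}$ is at most $2^{2-j}B/\gamma$.

Let $u=\log(2n/\delta)$, and choose $m$ with $\sqrt n\le2^m<2\sqrt n$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, all these sets at levels $j\le m$ have deviation

$$\lesssim\sqrt{\frac{B(1+2^{-j}u)}{\gamma n}}+\frac{2^j+u}{\gamma n}.$$

The sum over $j\le m$ is $\lesssim Bu/(\gamma\sqrt n)$. This controls the deviations of $L_m$ and $L^m$. Finally, $L_m\subset L\subset L^m$, and the expected weight of $L^m\setminus L_m$ is at most $2B/\sqrt n$. ∎

### D.2 Proof of Theorem 3

**Exact calibration in the sample.** Almost surely, the weighted sample points have distinct coordinates and are interior to the rectangle, so the boxes exist. On a window $(a,b)$, we have $\hat A(a)=\hat A(b)=\ell$. Condition on the window and rescale $\hat M(\hat T)$ to $(0,1)$. The resulting triple is admissible with $I=[-w,w]$. For $\kappa=0$, its function $A$ is

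$$s\longmapsto\frac{\hat A(a+(b-a)s)-\ell}{b-a},$$

which satisfies (3). So $(\hat h,\hat G)$ is well defined by Propositions A.2 and C.1.

For each $r$, the map $\hat Q(\cdot|r)$ is an increasing bijection from $(0,\tau)$ onto $(0,1)$. The CIFs are therefore valid. Also, $\hat Q$ is nondecreasing in $r$.

Given the window, $\hat Q(\hat T|\hat R)$ is uniform on $(a,b)$, and $\int\hat Q(t|\cdot)\,d\hat\nu=\hat M(t)$ whenever $\hat M(t)\in(a,b)$. Outside the windows, $\hat Q=\hat M$. Hence, for all $\rho$ and $t$,

$$\hat P(\hat Q\le\rho)=\rho,\qquad\int\hat Q(t|\cdot)\,d\hat\nu=\hat M(t).\tag{8}$$

**Comparison with the population.** Let $p=\mathbb P(J=k)=\mathbb E\pi(X)$. We claim that, with probability at least $1-\delta$,

$$p\sup_{L\text{ lower}}|\hat P(L)-P(L)|+p\sup_y\big|\hat\nu(-\infty,y]-\nu(-\infty,y]\big|\lesssim\varepsilon.\tag{9}$$

Conditional independence of the censoring gives $\mathbb E[W_i\mathbb 1_{(T_i,r(X_i))\in L}]=pP(L)$. Divide time by $\tau$, and transform the score by its population distribution function. Lemma D.1 then applies. Replacing $W_i$ by $\hat W_i$ costs at most $\eta$. So the weighted empirical measure is within $O(\varepsilon)$ of $pP$ on all lower sets, including the whole rectangle.

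Now consider the boxes that meet both $L$ and its complement. Their sample points are pairwise incomparable: if one box lay below and to the left of another that meets $L$, it would be contained in $L$. Removing these points from the lower set that they generate leaves a lower set with the same $P$-mass. Their total empirical weight is therefore $O(\varepsilon)$, which bounds the effect of spreading the atoms. Normalization and the uniform mixture also cost $O(\varepsilon)$. This bounds the first term in (9).

For the second term, apply Lemma D.1 with weights $\pi(X_i)$ and an auxiliary independent uniform coordinate. Replacing $\pi$ by $\hat\pi$ costs at most $\eta$. A half-line cuts at most one of the small intervals, whose weight before normalization is at most $1/n$. Using $\delta/2$ in each application proves (9).

**Conclusion.** The sets $\{\hat Q\le\rho\}$ and $\{T\le t\}$ are lower sets, and $\hat Q(t|\cdot)$ is monotone with values in $[0,1]$. By (8) and (9),

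$$p\,\big|P(\hat Q\le\rho)-\rho\big|+p\,\Big|\int\hat Q(t|\cdot)\,d\nu-M(t)\Big|\lesssim\varepsilon.$$

These are the errors in (D) and (M) for the model $\pi\hat Q$. Replacing $\pi$ by $\hat\pi$ changes each by at most $\eta$. ∎

### D.3 Proof of Theorem 4

Constants may now depend on the population, $\pi$, $r$, $w$, $t_1$ and $t_2$. Use the triple of Appendix B with $\kappa=0$. Let $\bar h\in\mathcal H$ be its fixed point with $\bar h(1/2)=0$, and put $Y=\bar h(S)$ and $u=|I|/4$.

The density of $R$ given $S$ is bounded above and below on $I$, and $\nu$ charges both halves of $I$. So the density of $\xi$ given $S$ is at least some $c_1>0$ on $[-2u,2u]$.

**Lemma D.2** (*Linear stability*). *For every $N>0$ there is $c_N$ such that, for every $g\in\mathcal H$, some $c\in\mathbb R$ satisfies*

$$\mathbb E\big[(|g(S)-Y-c|\wedge u)\,\mathbb 1_{|Y|\le N}\big]\le c_N\|\Psi g-g\|_1 .$$

*Proof.* Write $e=\|\Psi g-g\|_1$ and $d=g(S)-Y$. For $c\in\mathbb R$, put $f=g\vee(\bar h+c)$ and $\tilde f=\Psi g\vee(\bar h+c)$. Then $\Psi f\ge\tilde f$, and Lemma A.1(c) gives

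$$\|\Psi f-\tilde f\|_1=\int_0^1(f-\tilde f)\le e .$$

The $L^1$ distance between quantile functions equals that between distribution functions. Let $Y_1=Y+c+\xi$ and $Y_2=Y+d+\xi$. The distribution functions corresponding to $\Psi f$ and $\tilde f$ are $\mathbb P(Y_1\le y,Y_2\le y)$ and $\min_i\mathbb P(Y_i\le y)$. Therefore

$$\int_{\mathbb R}\min\big\{\mathbb P(Y_1\le y<Y_2),\ \mathbb P(Y_2\le y<Y_1)\big\}\,dy\le e .$$

Let $U$ be an interval of length $u$. For $y\in U+c$, the two probabilities are at least $c_1m_+(c)$ and $c_1m_-(c)$ respectively, where

$$m_\pm(c)=\mathbb E\big[((d-c)_\pm\wedge u)\,\mathbb 1_{Y\in U}\big].$$

Thus $\min(m_+(c),m_-(c))\le e/(c_1u)$ for every $c$. The continuous function $m_+-m_-$ changes sign, so it vanishes at some $c_U$. For this value,

$$\mathbb E\big[(|d-c_U|\wedge u)\,\mathbb 1_{Y\in U}\big]\le 2e/(c_1u).$$

Cover $[-N,N]$ by a finite chain of such intervals with overlaps of positive length. For consecutive intervals $U,U'$, the triangle inequality gives

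$$(|c_U-c_{U'}|\wedge u)\;\mathbb P(Y\in U\cap U')\le4e/(c_1u).$$

The overlap probabilities are positive and do not depend on $g$. Summing along the chain proves the lemma. ∎

We now work on the event (9). We may assume that $\varepsilon$ is small, since otherwise both conclusions hold for a large $c'$.

**Step 1: one window covers almost all event times.** We have $R+w=\int_{-w}^w\mathbb 1_{R>y}\,dy$, and $\{T\le t,R>y\}$ is a difference of lower sets. So (9) gives $|\hat A(\hat M(t))-A(M(t))|\lesssim\varepsilon$ and $|\hat M(t)-M(t)|\lesssim\varepsilon$. Since $A$ is Lipschitz, $\sup|\hat A-A|\lesssim\varepsilon$ and $\ell\lesssim\varepsilon$.

By (4), $A(s)\ge c_0s(1-s)$. If $\theta$ is a large enough constant multiple of $\varepsilon$, then

$$\hat A(s)-\ell\ge\tfrac12c_0\,s(1-s)\qquad\text{on }[\theta,1-\theta].\tag{10}$$

This interval lies in a single window $(a,b)$, which proves the claim on strict monotonicity.

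**Step 2: the relevant range is logarithmic.** Let $H:\mathbb R\to(a,b)$ be the inverse of $\hat h\circ\hat M^{-1}$. Apply Lemma A.1(d) to the triple of this window, whose increment is bounded by $2w$. We obtain

$$\hat A(H(y))-\ell\le2w\big(H(y+2w)-H(y-2w)\big).$$

By (10), $H(y+2w)\ge(1+c_0/(8w))\,H(y-2w)$ whenever $\theta\le H(y)\le1/2$. The symmetric inequality holds for $1-H$. Hence

$$H^{-1}(1-\theta)-H^{-1}(\theta)\lesssim\log(1/\theta)\lesssim\log(2n).$$

**Step 3: an approximate fixed point.** Define $g\in\mathcal H$ by $g(M(t))=H^{-1}(\hat M(t)^\theta)$, where the superscript again denotes clipping to $[\theta,1-\theta]$. Let $G_g$ be the population distribution function of $g(S)+R$.

Under $\hat P$, clipping and conditioning on the window change probabilities by $O(\theta)$. Since $\{g(M(T))+R\le v\}$ is a lower set, (9) gives $\sup|\hat G-G_g|\lesssim\varepsilon$. Therefore

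$$\big|\hat Q(t|r)-G_g\big(g(M(t))+r\big)\big|\lesssim\varepsilon\qquad\text{for }t\in[t_1,t_2].\tag{11}$$

The window equation is $\int\hat G(y+r)\,d\hat\nu(r)=(H(y)-a)/(b-a)$. By the same comparison, its left side is within $O(\varepsilon)$ of $\mathbb P(g(S)+\xi\le y)$, and its right side is within $O(\varepsilon)$ of $\mathbb P(g(S)\le y)$. By Step 2, both variables take values in one interval of length $O(\log(2n))$. Integrating over $y$ gives

$$\|\Psi g-g\|_1\lesssim e:=\varepsilon\log(2n).$$

**Step 4: from the residual to the curves.** We may assume that $e$ is small, since otherwise the bound is trivial. Choose $N_1$ with $|\bar h(M(t))|+w\le N_1$ on $[t_1,t_2]$, and put $N=N_1+w+2u$. Shifting $g$ by a constant does not affect (11). By Lemma D.2, we may thus assume that

$$\mathbb E\big[(|g(S)-Y|\wedge u)\,\mathbb 1_{|Y|\le N}\big]\lesssim e.\tag{12}$$

Since $e$ is small, there is an $s$ with $\bar h(s)\in[N-u,N]$ and $|g(s)-\bar h(s)|<u$. By monotonicity, $g(S)>N_1+w$ on $\{Y>N\}$. Likewise, $g(S)<-N_1-w$ on $\{Y<-N\}$. For $|v|\le N_1$, the events $\{g(S)+R\le v\}$ and $\{Y+R\le v\}$ therefore coincide on $\{|Y|>N\}$.

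Let $\bar G$ be the distribution function of $Y+R$. The density of $R$ given $S$ is bounded, so (12) yields $|G_g(v)-\bar G(v)|\lesssim e$ for $|v|\le N_1$. The same density bound makes $G_g$ Lipschitz. With (11), for $t\in[t_1,t_2]$ and $|r|\le w$,

$$\big|\hat Q(t|r)-\bar G\big(\bar h(M(t))+r\big)\big|\lesssim e+\big(|g(M(t))-\bar h(M(t))|\wedge u\big).$$

The density of $T$ is bounded below, so (12) shows that the integral of the right side over $[t_1,t_2]$ is $O(e)$. Multiplying by the cause probabilities adds an error of at most $\eta$ at each time. ∎
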